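# A Short Proof of Safe Action Model Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that relies on a learned action model needs its plans to work in the real domain, and it needs such plans to exist for most problems. Juba, Le, and Stern proved that their algorithm PI-SAM meets both requirements when it learns from partially observed trajectories. We give a short, self-contained proof of their theorem. One identity shows that the learned model is the real model restricted by a single set of action-literal pairs. Safety is then immediate, and the sample bound follows from one inequality about that set, with the constant $2\ln 3$ improved to $2\ln 2$. We also prove the safety and strength of their second algorithm, EPI-SAM, without the original appeal to resolution.

## 1 Introduction

Classical planners take as input the preconditions and effects of every action. Writing these down is laborious, so systems such as FAMA [Aineto et al., 2019] learn them from recorded executions. The SAM algorithms [Stern and Juba, 2017, Juba et al., 2021] learn models that are *safe*: a plan that works in the learned model also works in the real one.

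Juba et al. [2023] carried this approach over to executions in which some state variables are hidden. (A conference version appeared as Le et al. [2024]. We use the numbering of the 2023 paper.) Their main result, Theorem 3.5, concerns a domain with actions $A$ and fluents $F$. It says that under $\eta$-bounded concealment,

$$m\ \ge\ \frac{1}{\epsilon\eta}\Big(2(\ln 3)|A||F|+\ln\frac1\delta\Big)$$

trajectories suffice for PI-SAM to return a safe model that, with confidence $1-\delta$, solves all but an $\epsilon$ fraction of problems. Their proof imports safety from the fully observable case and introduces a two-part notion of an adequate model. It then eliminates wrong preconditions and missing effects by separate arguments, counts action models, and converts adequacy back into solvability.

In this paper, we describe the output of PI-SAM exactly instead: *the learned effects are the real effects minus the learned preconditions*. This identity takes the place of the safety argument, the notion of adequacy, and the probabilistic analysis of effects. What remains is a few lines about a random subset of a finite set. The whole proof consists of Lemma 3.4 and the argument after it, and it invokes no outside result.

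Section 4, on which the main proof does not depend, treats EPI-SAM. There we replace an analysis of resolution refutations with the fact that a fluent holds the last value written to it.

## 2 Background and Problem Definition

Fix a finite set $A$ of actions and a finite nonempty set $F$ of Boolean *fluents*. A *literal* is a fluent or its negation. A *state* is a set containing exactly one literal of each fluent. An *action model* gives each action $a$ two sets of literals, $\mathit{pre}(a)$ and $\mathit{eff}(a)$, where $\mathit{eff}(a)$ contains no complementary pair. The action is *applicable* in $s$ if $\mathit{pre}(a)\subseteq s$. It then leads to the state $s'$ obtained from $s$ by making the literals of $\mathit{eff}(a)$ true, and $\langle s,a,s'\rangle$ is a *transition* of the model. Giving an action contradictory preconditions amounts to leaving it out.

A *trajectory* $(s_0,a_1,s_1,\dots,a_n,s_n)$ is a chain of transitions. A *problem* consists of an initial state and a set $G$ of goal literals. A sequence of actions *solves* it, or *achieves* $G$, if it yields a trajectory from the initial state to a state containing $G$.

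The real model $M^*=(\mathit{pre}^*,\mathit{eff}^*)$ is unknown. The learner receives a collection $\mathcal T$ of its trajectories, in which some fluent values are *masked*. All actions are visible, and all unmasked values are correct. A model is *consistent* with $\mathcal T$ if the masked values can be filled in to give trajectories of that model.

Several earlier ideas enter our proof. Deleting falsified literals is Valiant's [1984] method for learning conjunctions. Our final step is a form of the Occam argument of Blumer et al. [1987], and paying a factor $1/\eta$ for concealment goes back to Michael [2010].

The closest analyses assume full observability. Stern and Juba [2017] count only preconditions, and treat rare actions separately. Juba et al. [2021] observe that unlearned effects remain among the learned preconditions, and use safety to reduce solvability to a question about preconditions. Mordoch et al. [2024] follow that pattern for conditional effects. Aineto and Scala [2024, Lemmas 8 and 9] show that the smallest consistent effect set is the largest one minus the learned preconditions. Our identity is a counterpart of theirs for masked states. Our contribution is to show that it survives masking and that the entire theorem can be read from it.

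## 3 Partial Information SAM Learning

**Definition 3.1 (Safe Action Model).** A model $M$ is *safe* with respect to $M'$ if:

1. every action applicable in a state under $M$ is applicable there under $M'$, and
2. for every goal, each plan that achieves it under $M$ also achieves it under $M'$, from the same initial state.

A model is *safe* if it is safe with respect to $M^*$.

Say that an observed transition $\langle s,a,s'\rangle$ *tests* the pair $(a,\ell)$ if the literal $\ell$ is false in $s$ and its fluent is unmasked in both $s$ and $s'$. PI-SAM starts every action with all literals as preconditions and with no effects. At each test of $(a,\ell)$ in $\mathcal T$, it applies two rules.[^1]

- *Rule 1.* Delete $\ell$ from $\mathit{pre}(a)$.
- *Rule 2.* If $\ell$ is true in $s'$, add $\ell$ to $\mathit{eff}(a)$.

[^1]: This is the algorithm in Section 3 of Juba et al. [2023]. The pseudo-code in their appendix omits the check on $s'$ from Rule 1. Their main text explains why safety requires that check.

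**Sample Complexity Analysis** A sample is produced by drawing a solvable problem from a distribution $\mathcal P$, solving it in $M^*$ with a possibly randomized planner, and masking the resulting trajectory. Samples are independent and identically distributed. A *history* is an initial segment $(s_0,a_1,\dots,s_{i-1},a_i)$ of a trajectory before masking.

**Definition 3.2 (Bounded Concealment).** The masking has *$\eta$-bounded concealment* if the following holds for every history of positive probability and every literal $\ell$ false in its last state $s_{i-1}$. Given that the trajectory begins with this history, the fluent of $\ell$ is unmasked in both $s_{i-1}$ and $s_i$ with probability at least $\eta$.

Such an $\ell$ is automatically not a real precondition of $a_i$. This is Definition 3.4 of Juba et al. [2023] with the conditioning written out (see Remark 3.5).

**Theorem 3.3.** *Let $0<\epsilon,\delta<1$ and $0<\eta\le1$. The model $M$ returned by PI-SAM is always safe. Suppose that the masking has $\eta$-bounded concealment and that $\mathcal T$ consists of*

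$$m\ \ge\ \frac{1}{\epsilon\eta}\Big(2(\ln 2)|A||F|+\ln\frac1\delta\Big)$$

*samples. Then, with probability at least $1-\delta$, the problems unsolvable in $M$ have probability at most $\epsilon$ under $\mathcal P$.*

There are $N=2|A||F|$ action-literal pairs. Let $U$ be the set of pairs that $\mathcal T$ never tests, and write $U(a)=\{\ell:(a,\ell)\in U\}$. A transition $\langle s,a,s'\rangle$ *violates* a set $V$ of pairs if $\ell$ is false in $s$ for some $(a,\ell)\in V$.

**Lemma 3.4.** *The transitions of $M$ are exactly the transitions of $M^*$ that do not violate $U$.*

*Proof.* At a test of $(a,\ell)$, the action was executed with $\ell$ false. Hence $\ell\notin\mathit{pre}^*(a)$, and $\ell$ is true afterwards if and only if $\ell\in\mathit{eff}^*(a)$. The two rules therefore give

$$\mathit{pre}(a)=U(a)\supseteq\mathit{pre}^*(a),\qquad \mathit{eff}(a)=\mathit{eff}^*(a)\setminus U(a).\tag{1}$$

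So $M$ allows $a$ in $s$ exactly when $U(a)\subseteq s$, and then $M^*$ allows it too. The effects that $M$ lacks already hold in $s$, so both models reach the same state. □

*Proof of Theorem 3.3.* By the lemma, every transition of $M$ is real, so $M$ is safe. For a set $V$ of pairs, let $r(V)$ be the probability that the trajectory of a fresh sample contains a transition violating $V$. By the lemma again, a real trajectory that never violates $U$ is a trajectory of $M$. Thus the unsolvable problems have probability at most $r(U)$.

Fix $V$. Given the history up to a trajectory's first violation of $V$, that step tests a pair of $V$ with probability at least $\eta$. So each sample tests a pair of $V$ with probability at least $\eta\,r(V)$. The event $U=V$ requires that no sample does, whence

$$\Pr[U=V]\ \le\ \big(1-\eta\,r(V)\big)^m\ \le\ e^{-m\eta\,r(V)}.\tag{2}$$

The set $U$ has at most $2^N$ values, so those of probability below $\delta2^{-N}$ have total probability at most $\delta$. For every other value $V$, (2) gives

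$$r(V)\ \le\ \frac{N\ln2+\ln(1/\delta)}{m\eta}\ \le\ \epsilon.\qquad\square$$

Since $\ln2<\ln3$, this implies the original theorem for all values of the parameters. Two small repairs to the original proof also become unnecessary. Its case split assumes that one of two failure events has probability at least $\epsilon$, when this is known only of their union. Its count also omits the contradictory preconditions that PI-SAM can output. Here there is one failure event, and all subsets are counted.

**Remark 3.5 (The conditioning).** Definition 3.2 holds whenever the bound $\eta$ holds given the entire trajectory, as it does for independent random masking. The original proof also applies the bound conditionally on a violation. The assumption cannot be read as a mere average over the occurrences of each pair, because the original theorem would then be false.

To see this, take one fluent $g$ and three actions without preconditions: $a$ and $b$ make $g$ true, and $c$ makes it false. The only problem is to turn $g$ from false to true. The planner picks uniformly among $(a)$, $(b)$, and $(a,c,b)$. Mask everything in the first two trajectories and nothing in the third. The averaged condition holds with $\eta=1/2$. Yet with probability $(2/3)^m$ no value is observed and $M$ solves nothing. For $\epsilon=0.9$, the original theorem would bound this probability by $9^3e^{-0.45m}$, which is smaller for large $m$.

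## 4 Extended PI-SAM (EPI-SAM)

EPI-SAM also draws conclusions from observations that are several steps apart. Call the effects $\sigma$ of a model an *effect assignment*, and let $C_\sigma$ be the model with effects $\sigma$ and no preconditions. An action *writes* a fluent if one of that fluent's literals is among its effects.

**Learning Effects** Each observation of a literal $\ell$ as true, after the start of a trajectory, ends a *gap* for $\ell$. The gap begins at the previous observation of the same fluent, or at $s_0$ if there is none. Besides excluding complementary effects, EPI-SAM's clauses require two things of each gap.

- (E1) If $\ell$ is observed false at the start, some step of the gap has effect $\ell$.
- (E2) Every step with effect $\neg\ell$ is followed within the gap by a step with effect $\ell$.

**Learning Preconditions** EPI-SAM drops $\ell$ from the preconditions of $a$ if $\ell$ is observed false just before some occurrence of $a$. Otherwise it works on a copy of $\mathcal T$ restricted to the fluent of $\ell$. The observed values serve as *marks*, and $\ell$ is also marked true just before each occurrence of $a$.

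While some action has two post-states with opposite marks, the algorithm contracts all of that action's transitions, merging the two states of each. If opposite marks are ever merged, it drops $\ell$. Otherwise it keeps $\ell$.

**Compilation to Non-Classical Planning** Let $M_\sigma$ have the kept preconditions and the effects $\sigma$. EPI-SAM outputs a conformant formulation $\Pi$, whose hidden fluents encode an unknown $\sigma$ satisfying the clauses. An action is applicable under $\Pi$ when its kept preconditions hold. A plan achieves a goal under $\Pi$ when it does so in $M_\sigma$ for every such $\sigma$.

**Theoretical Properties** For the first lemma, Juba et al. [2023] encode the hidden states in a larger formula and examine its resolution refutations. We fill in the hidden states directly. The principle is familiar from truth criteria in planning [Chapman, 1987], and reasoning about one fluent at a time appears in Amir and Chang [2008].

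**Lemma 4.1.** *An effect assignment $\sigma$ satisfies the clauses if and only if $C_\sigma$ is consistent with $\mathcal T$.*

*Proof.* A fluent holds the last value written to it, or its starting value if none was written. (E2) says that the last write in the gap, if any, is $\ell$. (E1) says that there is a write when $\ell$ is observed false at the start. Both are therefore necessary.

Conversely, start each trajectory with every fluent at its first observed value (any value if it is never observed), and run $C_\sigma$. By induction along the trajectory, each gap for $\ell$ starts with $\ell$ either true or observed false. In both cases the clauses make it end with $\ell$ true. □

For the second lemma we follow the original argument.

**Lemma 4.2.** *EPI-SAM keeps $\ell$ for $a$ if and only if $\ell$ is a precondition of $a$ in some model consistent with $\mathcal T$.*

*Proof.* Both statements fail if $\ell$ is observed false just before $a$, so assume it is not. The real effects account for all other fluents. Hence such a model exists exactly when some choice of writes to this fluent, and of its initial values, reproduces the marks.

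An action followed by both values cannot write the fluent, so the value is the same before and after each of its transitions. Merging opposite marks thus shows that no choice works. A contraction without a clash preserves the existence of a choice in both directions.

If the loop ends without a clash, each remaining action is followed by at most one marked value. Let it write that value, and take the initial values from the initial marks. This reproduces every mark. □

**Theorem 4.3 (Safety and Strength).** *$\Pi$ is safe with respect to every model consistent with $\mathcal T$. Any model $B$ with the same property is safe with respect to $\Pi$.*

*Proof.* By the two lemmas, every consistent model arises by deleting preconditions from some $M_\sigma$ with $\sigma$ satisfying the clauses. This proves the first claim.

By Lemma 4.2, $B$ allows an action only where all its kept preconditions hold, which is condition 1 of safety. For condition 2, let a plan achieve $G$ in $B$, and let $\sigma$ satisfy the clauses. By Lemma 4.1, $C_\sigma$ is consistent, so the plan achieves $G$ in $C_\sigma$. For each step and each of its kept preconditions $\ell$, the preceding part of the plan achieves the goal $\{\ell\}$ in $B$, and hence in $C_\sigma$. The run in $C_\sigma$ is therefore a run in $M_\sigma$. □

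This gives Theorems 4.4 and 4.5 of Juba et al. [2023], with safety ranging over all goals as in Definition 3.1.

**Corollary 4.4.** *The guarantee of Theorem 3.3 also holds for EPI-SAM.*

*Proof.* Lemma 3.4 uses only that $M^*$ is consistent with $\mathcal T$. So PI-SAM's model is safe with respect to every consistent model. By Theorem 4.3, $\Pi$ is safe and admits every plan of that model. □

**Remark 4.5 (Strength concerns all goals).** Write states as values of $(f,g)$, and consider the two trajectories

$$(0,0),\ b,\ (?,0),\ a,\ (?,1)\qquad\text{and}\qquad(1,0),\ a,\ (1,1).$$

The plan $(b,a)$ achieves $g$ from $(0,0)$ in every consistent model. Since $b$ may write $f$, EPI-SAM keeps $f$ as a precondition of $a$. Since $b$ may also have no effects, $\Pi$ has no plan for this problem. So the informal reading of strength in the source, that no safe algorithm solves a problem which EPI-SAM cannot, does not hold.

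## 5 Conclusion and Future Work

PI-SAM returns the real transition system restricted by the pairs it has not tested. That description proves safety and reduces the sample bound to inequality (2). It also carries the bound over to EPI-SAM, whose effect clauses only record which write to a fluent comes last. It would be useful to know whether similar exact descriptions shorten the analyses for conditional effects [Mordoch et al., 2024] and stochastic effects [Deng and Juba, 2026], where one test no longer settles a pair.
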